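# Lower Bounds for the Polyhedral Approach to Contact Map Overlap: Formulation Size, Clique Cuts and Branching on Lattice Proteins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr, Lancia and Istrail solve the contact map overlap problem by adding cuts to an integer program. We ask how far this approach can be taken for proteins of $n$ residues folded on the cubic lattice. Our main result is that the smallest linear description of the convex hull of their integer solutions, with auxiliary variables allowed, has worst-case size $n^{\Theta(n^{2/3})}$. The lower bound needs no complexity assumption and holds for a protein aligned with itself. We also prove that separating the clique inequalities on the contact-pair variables, a class they left uncharacterized, is NP-hard. Finally, even with all clique and odd-hole inequalities present, a search that branches on single variables can need $2^{\Omega(n)}$ nodes to prove optimality for the unweighted problem. This is tight up to the constant in the exponent.

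## 1 Introduction

The *contact map overlap* problem (CMO) asks for an order-preserving alignment of two proteins that matches as many contacts as possible. It is NP-hard [8], but many real instances have been solved by integer programming [3]. This line of work began with Carr, Lancia and Istrail [5], whose program has variables $x$ for pairs of residues and $y$ for pairs of contacts.

They showed that nonnegativity and the clique inequalities describe the polytope of the $x$ variables, and that these inequalities can be separated in quadratic time. Carr and Lancia [4] later replaced them by a polynomial-size system with auxiliary variables. For the $y$ variables, [5] uses odd holes and a few special cliques, and leaves the other cliques uncharacterized.

One could try to improve this method by completing the linear description, by separating all cliques in $y$, or by branching more cleverly. We prove a lower bound for each option. All our instances come from self-avoiding walks in $\mathbf Z^3$, so the bounds do not depend on contact maps that no fold could produce.

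The main result concerns the complete description. For two lattice proteins of length $n$, the convex hull of the integer solutions is always the projection of a system of $n^{O(n^{2/3})}$ inequalities (Theorem 1). For some proteins, $n^{\Omega(n^{2/3})}$ are necessary (Theorem 3). The upper bound is a routine use of tree decompositions, which Xu, Jiao and Berger [13] have applied to structure alignment. The lower bound is the new part.

The factor $\log n$ in the exponent comes from the ordering of the residues. The independent set polytope of an $n$-vertex subgraph of $\mathbf Z^3$ has a formulation of size $2^{O(n^{2/3})}$, since each vertex of a separator carries one bit. A stretch of protein can instead slide along its own copy, and the amount of the slide carries $\Theta(\log n)$ bits through a single lattice site. We build a fold that uses this capacity on $\Theta(n^{2/3})$ stretches at once.

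Lower bounds on formulation size go back to Yannakakis [14] and Fiorini et al. [6]. Ours relies on a theorem of Göös, Jain and Watson [9], which they used to obtain the bound $2^{\Omega(N/\log N)}$ for independent set polytopes of $N$-vertex graphs. We know of no earlier bound of this kind for CMO.

The other two results have shorter proofs. Theorem 4 shows that finding a violated clique inequality in $y$ is NP-hard, even at a point that satisfies the activation, $x$-clique and odd-hole constraints. Theorem 5 shows that an oracle for these cliques would still leave search trees of size $2^{\Omega(n)}$, under any rule for branching on single variables.

## 2 The Alignment Polytope

A *contact map* is a graph on an ordered set of *residues*, and its edges are *contacts*. A *lattice protein* of length $n$ is a self-avoiding walk on $n$ points of $\mathbf Z^3$. Its residues are these points in walk order. Its contacts are the nonconsecutive pairs at distance 1.

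We use the terminology of [5]. Given contact maps $G_1$ and $G_2$, a *line* $[i,u]$ joins a residue of $G_1$ to a residue of $G_2$. Distinct lines $[i,u]$ and $[j,v]$ are *compatible* if $(i-j)(u-v)>0$, and otherwise they *cross*. An *alignment* is a set of pairwise compatible lines.

A *sharing* consists of a contact $(i,j)$ of $G_1$ and a contact $(u,v)$ of $G_2$, where $i<j$ and $u<v$. It has the *tail line* $[i,u]$ and the *head line* $[j,v]$. Two sharings are compatible if their lines together form an alignment. The graph $G_x$ joins crossing lines, and $G_y$ joins incompatible sharings.

Let $P(G_1,G_2)$ be the convex hull of the 0/1 vectors $(x,y)$ such that $x$ is the incidence vector of an alignment and
$$y_s\le x_\ell\qquad\text{for each sharing } s \text{ and each line } \ell \text{ of } s. \tag{1}$$
These vectors are the integer solutions of the program in [5]. CMO maximizes $\sum_s y_s$ over them.

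The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Auxiliary variables and equations are free. In particular, $\mathrm{xc}(F)\le \mathrm{xc}(P)$ for every face $F$ of $P$.

**Theorem 1** *If $G_1$ is a lattice protein of length $n_1$ and $G_2$ is any contact map on $n_2\ge2$ residues, then $\mathrm{xc}(P(G_1,G_2))\le n_2^{O(n_1^{2/3})}$.*

**Proof** Take any $n\ge16$ lattice points and let $k=\lfloor (n/2)^{1/3}\rfloor$. For each coordinate, some congruence class modulo $k$ contains at most $n/k$ of the points. Deleting these three classes removes $O(n^{2/3})$ points and leaves components of at most $k^3\le n/2$ points. By recursion, the graph of contacts and consecutive pairs of $G_1$ has a tree decomposition with at most $n_1$ bags, each of size $O(n_1^{2/3})$.

Give residue $i$ a state $(\pi_i,\mu_i)\in\{0,\dots,n_2\}\times\{0,1\}$. With $\pi_0=0$, require that $\pi_i\ge\pi_{i-1}$, and that $\mu_i=1$ exactly when this inequality is strict. The feasible assignments correspond to the alignments $\{[i,\pi_i]:\mu_i=1\}$.

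Introduce a probability distribution on the locally feasible assignments of each bag, and require adjacent bags to have equal marginals on their intersection. These distributions glue along the tree to a distribution on feasible assignments (see [10]). The system has $n_2^{O(n_1^{2/3})}$ inequalities.

The probability $x_\ell$ of a line is a linear function of its variables. So is the probability $z_s$ that both lines of a sharing $s$ occur. Add the constraints $0\le y_s\le z_s$. Every vertex of $P(G_1,G_2)$ extends to a solution. Conversely, given a solution, sample an alignment and keep each available sharing $s$ with probability $y_s/z_s$. This writes $(x,y)$ as an average of integer solutions. ◇

## 3 On the Size of Exact Formulations

### 3.1 Routable graphs

A graph is *$k$-routable* if it has $2k+1$ vertices, called terminals, such that any collection of disjoint pairs of terminals can be joined by edge-disjoint paths. We use the main technical theorem of [9], stated here in matrix form.

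**Theorem 2 (Göös, Jain and Watson)** *There are a fixed finite set $\Sigma$ and a function $g:\Sigma\times\Sigma\to\{0,1\}$ with the following property. Let $H$ be a connected $k$-routable graph, and let $\lambda:V(H)\to\{0,1\}$ have odd sum. For $\alpha,\beta\in\Sigma^{E(H)}$ put*
$$N(\alpha,\beta)=\Big|\Big\{v:\ \sum_{e\ni v}g(\alpha_e,\beta_e)\not\equiv\lambda(v)\pmod 2\Big\}\Big|-1 .$$
*Then the matrix $N$ has nonnegative rank $2^{\Omega(k)}$.*

The entries of $N$ are nonnegative, because the number of violated vertices is odd. We also use Yannakakis's factorization theorem [14]. It implies that if affine functions are nonnegative on a polytope $F$, then the matrix of their values at any points of $F$ has nonnegative rank at most $\mathrm{xc}(F)+1$.

Fix a large integer $m$. Let $b$ be the largest even integer such that
$$Q:=|\Sigma|^{16b}\le m^{1/3}.$$
Thus $b=\Theta(\log m)$. We will encode the edge labelings of a $\Theta(m^4b)$-routable graph by the self-alignments of a protein of length $O(m^6)$.

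Start from the Beneš network of radix $m$ with $m^4$ inputs and $m^4$ outputs [2]. It has seven stages of $m^3$ *switches*, each with $m$ input *ports* and $m$ output ports. *Cables* match the output ports of each stage to the input ports of the next. The network is connected, and any matching between its inputs and outputs can be realized by routes that share no port.

The graph $H$ consists of $7m^2$ rectangular grids, called *sheets*, with some further edges.

- A sheet has $w=mb$ rows, numbered $0,\dots,w-1$ from the bottom. Its columns form $4m^2$ *blocks* of $b$ consecutive columns, numbered from 0.
- Each sheet houses $m$ switches, and each switch receives $4m$ consecutive blocks. The $2m$ even-numbered blocks of a switch represent its ports.
- The $b$ top-row vertices of a port are its *pins*. For each cable and each $j\le b$, an edge joins the $j$-th pins of its two ports.

This graph is connected and has maximum degree 4.

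**Lemma 1** *The graph $H$ is $k$-routable for $k=m^4b/2-1$.*

**Proof** Take as terminals all but one of the pins at the inputs of the network. Given disjoint pairs of terminals, assign each pair to an output, with at most $b/2$ pairs per output. Each paired terminal defines an edge from its input to its output. The resulting bipartite multigraph has maximum degree at most $b$, so by König's theorem it splits into $b$ matchings.

Route the $j$-th matching through the network, using the $j$-th edge of every cable. Each route starts at its own terminal and stops at the pin where it enters the last stage. The two routes of a pair stop in the same switch, where we will join them.

It remains to connect at most $mb$ disjoint pairs of pins inside each switch. Give each such pair its own row. Go down the column of one pin to that row, along the row, and up the column of the other pin. No edge is used twice. We obtain edge-disjoint trails between the paired terminals, and these contain the required paths. ◇

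Next we divide an edge labeling of $H$ into small overlapping pieces. For each sheet define *cells* $(X,J)$, where
$$0\le X\le4m^2,\qquad 0\le J\le w+1,\qquad X\equiv J\pmod 2 .$$
Two cells of a sheet are *adjacent* if both coordinates differ by 1. A vertex in block $c$ and row $r$ *belongs* to the two cells in $\{c,c+1\}\times\{r,r+1\}$.

For $J\le w$, the *bag* of a cell consists of all edges incident with a vertex that belongs to it. At most $4b$ vertices belong to a cell, so its bag has at most $16b$ edges. The remaining cells have the form $(c+1,w+1)$ with $c$ even. The bag of such a cell consists of the cable edges at port $c$, if there are any. The two such cells at the ends of a cable are *twins*. Every bag has at most $Q$ labelings by $\Sigma$.

**Lemma 2** *Labelings of all the bags are the restrictions of one labeling of $E(H)$ if and only if adjacent cells and twins agree on their common edges.*

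**Proof** It suffices to show that the cells whose bags contain a given edge are connected through adjacency and twins. The two cells of a vertex are adjacent, and the ends of a grid edge belong to a common cell. This settles grid edges. A pin of port $c$ belongs to $(c,w)$, which is adjacent to $(c+1,w+1)$. The twins therefore connect the cells at the two ends of a cable edge. ◇

### 3.2 Registers

Put $D=2Q$, and consider a lattice protein $W$ aligned with itself. A *register* is a subpath $r_{-D},\dots,r_{h+D}$ of $W$, read in either direction, together with a nonempty set $T\subseteq\{-D,\dots,D\}$ of *states*. Here $h\ge0$. The lines of state $t$ are
$$\ell(\sigma,t)=[r_{\sigma-t},\,r_{\sigma+t}],\qquad 0\le\sigma\le h .$$
Thus state $t$ slides the register along itself by $2t$ steps.

Two states of vertex-disjoint registers *can be linked* if they have lines $[p,q]$ and $[p',q']$, respectively, such that $\{p,p'\}$ and $\{q,q'\}$ are contacts. Given a set of such links, a choice of one state per register is *valid* if it includes both or neither of the states in each link.

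**Lemma 3** *For any vertex-disjoint registers and any set of links, $P(W,W)$ has a face whose vertices have the following $x$-parts, and no others: for each valid choice, the set of all lines of the chosen states.*

**Proof** Distinct lines $\ell(\sigma,t)$ and $\ell(\sigma',t')$ of one register are compatible exactly when
$$(\sigma-\sigma')^2-(t-t')^2>0. \tag{2}$$
In particular, $\sum_{t\in T}x_{\ell(\sigma,t)}\le1$ is a clique inequality. Make it tight for every register and every $\sigma$, and set all other $x$ variables to zero.

A vertex of this face selects one state for each $\sigma$. By (2), consecutive values of $\sigma$ select the same state. Conversely, any choice of one state per register gives an alignment, since different registers occupy disjoint intervals of $W$.

For the same reason, the two contacts of a link form a sharing $s$ whose lines are $[p,q]$ and $[p',q']$. Make both inequalities (1) tight for $s$. This forces $x_{[p,q]}=x_{[p',q']}$, which is the condition imposed by the link. Every valid choice satisfies these equations once $y_s$ is given the common value. ◇

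### 3.3 The fold

The fold consists of vertical strands joined above and below. The joins use a layered routing in the manner of Kolmogorov and Barzdin [11].

**Lemma 4** *Let $S$ be a set of lattice points $(\xi,3p,0)$ with $0\le\xi,p\le L$. Any disjoint pairs of points of $S$ can be joined by vertex-disjoint lattice paths of length $O(L)$ whose other points have positive height. The unpaired points can be continued by infinite paths at positive height, disjoint from each other and from the joins.*

**Proof** From each point step up to height 1. If $\xi$ is odd, continue to $(\xi,3p+1,1)$ and then to $(\xi-1,3p+1,1)$. Each point now has its own vertical *shaft*. Every shaft has an even first coordinate and a second coordinate not congruent to 2 modulo 3. Unpaired points simply follow their shafts.

Say that two pairs conflict if they involve a common value of $p$, or shafts with a common first coordinate. Each pair has $O(L)$ conflicts. We can therefore greedily assign even heights $z$, with $2\le z=O(L)$, so that conflicting pairs receive different heights.

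Consider a pair with shafts $(a,\eta)$ and $(a',\eta')$, where $\eta\in\{3p,3p+1\}$. Follow both shafts up to height $z$, and step to $(a+1,\eta,z)$ and $(a'+1,\eta',z)$. If $a=a'$, join these points by a straight segment. Otherwise move both in the second coordinate until it equals $3p+2$, step up to height $z+1$, and join them there by a straight segment.

Outside its shafts, this connection uses points with odd first coordinate at height $z$, and points with second coordinate $3p+2$ at height $z+1$. It therefore meets no other shaft. Pairs with the same $z$ do not conflict, so they use different such coordinates. ◇

Put $\Lambda=2Q+1$. For sheet number $p$, where $0\le p<7m^2$, erect a vertical *strand* over each point $(\xi,3p)$ with $0\le\xi\le12m^2+1$. All strands span the same heights. Each is divided into *slots* of $2D+1$ points, numbered $0,\dots,\Lambda(w+1)+1$ from the bottom. A strand has length $O(Q^2mb)=O(m^2)$.

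For $\xi\equiv j\pmod2$, the *brick* $(\xi,j)$ of a sheet consists of slots $j$ and $j+1$ of strand $\xi$. Distinct bricks are disjoint. Represent cell $(X,J)$ by the brick $(3X,\Lambda J)$. Cells with $J=w+1$ then occupy the tops of distinct strands.

Pair the tops of strands that carry twins. The number of strands is even, so the remaining tops can be paired arbitrarily. Lemma 4 joins the strands into arches, each with two ends at the bottom. Applying its mirror image below the strands joins all the arches into one self-avoiding walk $W$.

There are $O(m^4)$ strands and joins, each of length $O(m^2)$. Hence $W$ has length $O(m^6)$. By Lemma 4 it can also be prolonged to any greater length.

Each brick that we use will be a register directed upward, with one exception: two twin bricks and the join between them form a single register. Let $\mathbf e=(0,0,1)$. Say that a brick has *color* $t$ if the chosen state of its register contains the line $[c-t\mathbf e,\,c+t\mathbf e]$ at the center $c$ of each of its slots. The color of an ordinary brick is its state. A twin register runs up through one brick and down through the other, so its state $t$ gives them the colors $t$ and $-t$.

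Call bricks $(\xi,j)$ and $(\xi\pm1,j+1)$ of a sheet *neighbors*. Each contains slot $j+1$ of its strand, and corresponding points of these two slots are in contact. So color $t$ of a brick can be linked to color $t$ of any neighbor. Such links suffice to compare arbitrary functions of two colors.

**Lemma 5** *Let $B_0,\dots,B_{\Lambda}$ be distinct bricks, with consecutive bricks neighbors and all interior bricks ordinary. Suppose the end bricks have color sets $A,A'\subseteq\{-Q,\dots,Q\}$, each of size at most $Q$. Let $f:A\to C$ and $f':A'\to C$ be surjections. One can choose the interior color sets and links so that end colors $a,a'$ extend to a valid choice along the path exactly when $f(a)=f'(a')$.*

**Proof** Rename the elements of $C$ so that $C\subseteq\{Q+1,\dots,2Q\}$. Write $A=\{a_1,\dots,a_r\}$ and $T_0=A$. For $1\le j\le r$, give $B_j$ the color set
$$T_j=(T_{j-1}\setminus\{a_j\})\cup\{f(a_j)\},$$
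and link $B_{j-1}$ to $B_j$ on every color in $T_j\setminus\{f(a_j)\}$.

If $B_{j-1}$ has a linked color, then $B_j$ must have the same color. Otherwise $B_{j-1}$ has color $a_j$ or $f(a_j)$, and $B_j$ must take its only unlinked color, $f(a_j)$. In both cases all these links are satisfied. Step $j$ thus replaces $a_j$ by $f(a_j)$ and changes nothing else.

For $r<j\le Q$, use the color set $C$ and link all colors. Then $B_Q$ has color $f(a)$. The same construction from the other end gives $B_{Q+1}$ the color $f'(a')$. Finally, link $B_Q$ to $B_{Q+1}$ on all of $C$. ◇

### 3.4 The lower bound

**Theorem 3** *There is a constant $c>0$ such that, for every sufficiently large $n$, some lattice protein $W$ of length $n$ satisfies*
$$\mathrm{xc}(P(W,W))\ge n^{c\,n^{2/3}} .$$
*Hence the largest extension complexity of $P(G_1,G_2)$ over pairs of lattice proteins of length $n$ is $n^{\Theta(n^{2/3})}$.*

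**Proof** Choose $m=\Theta(n^{1/6})$ so that the fold above has at most $n$ residues, and prolong it to length $n$.

Encode the labelings of each bag by distinct colors in $\{1,\dots,Q\}$, and give the brick of its cell exactly these colors. At the second cell of each pair of twins, use instead the negatives of the codes at the first. Twins then agree automatically.

For adjacent cells $(X,J)$ and $(X\pm1,J+1)$, join their bricks through the following interior bricks, for $1\le i\le\Lambda-1$:
$$(3X\pm1,\ \Lambda J+i)\ \text{ for odd } i,\qquad (3X\pm2,\ \Lambda J+i)\ \text{ for even } i .$$
Since $\Lambda$ is odd, this is a path of $\Lambda$ steps between neighbors. In brick coordinates, its interior lies strictly inside the rectangle that has the two cell bricks as opposite corners. Different adjacent pairs give rectangles with disjoint interiors, because only one diagonal of each unit square joins two cells. So the paths have disjoint interiors that avoid all cell bricks.

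Apply Lemma 5 to each path, taking $f$ and $f'$ to be restriction to the edges common to the two bags. By Lemma 2, the valid choices now correspond to the labelings $\beta\in\Sigma^{E(H)}$. Let $F$ be the face given by Lemma 3.

Fix $\lambda$ with odd sum, and fix $\alpha\in\Sigma^{E(H)}$. All edges at a vertex $v$ of $H$ lie in one bag, so the color of one brick determines whether $v$ is violated. The indicator of each color is an $x$ variable. Hence, at the vertices of $F$, the number of violated vertices of $H$ is a linear function of $x$.

Subtracting 1 gives an affine function that is nonnegative on $F$. At a vertex representing $\beta$, its value is $N(\alpha,\beta)$. Theorem 2, Lemma 1 and the factorization theorem now give
$$\mathrm{xc}(P(W,W))+1\ \ge\ \mathrm{xc}(F)+1\ \ge\ 2^{\Omega(m^4b)}=2^{\Omega(n^{2/3}\log n)} .$$
The matching upper bound is Theorem 1. ◇

## 4 Separating the Cliques of Sharings

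In the remaining instances, every residue lies in at most one contact. The activation constraints of [5] then reduce to (1). Let $R$ be the relaxation consisting of nonnegativity, the activation constraints, all clique inequalities of $G_x$ and $G_y$, and
$$y(C)\le(|C|-1)/2\qquad\text{for every odd hole } C\text{ of } G_y .$$
It includes every cut used in [5].

For a permutation $\pi$ of $\{1,\dots,s\}$, let $M(\pi)$ be the contact map on $2s$ residues with contacts $(i,s+\pi(i))$. When two such maps are aligned, a tail line never crosses a head line. Residues without contacts affect neither $G_y$ nor the optimum, and we always set their $x$ variables to zero.

**Lemma 6** *Given $\pi$ and $t\ge1$, one can construct, in time polynomial in $s$ and $t$, a lattice protein of length $O(ts^2)$ whose contact map is $t$ consecutive copies of $M(\pi)$, apart from residues without contacts. It can be prolonged without creating contacts.*

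**Proof** At height 0, traverse the segments $\{4i\}\times[0,4s+4]$ for $i=1,\dots,s$. Start at $(4,0,0)$, and join consecutive segments by straight pieces at alternate ends. At height 2, traverse the segments $[0,4s+4]\times\{4j\}$ for $j=1,\dots,s$ in the same way, starting at $(0,4,2)$.

For each $i$, replace the point $(4i,4\pi(i),0)$ by a bridge through the three points $(4i,4\pi(i)+d,1)$ with $d\in\{-1,0,1\}$. The middle of this bridge touches the $\pi(i)$-th upper segment. These are the only contacts, and they occur in the order required by $M(\pi)$.

To join the two parts, descend from the end of the lower one to height $-2$. Take a shortest path to $(-2,4,-2)$, rise to height 2, and go straight to $(0,4,2)$.

The next copy is translated by $(0,0,8)$. To reach it, rise from the end of the upper part to height 4. Take a shortest path to $(4,-2,4)$, rise to height 8, and go straight to $(4,0,8)$. These connections create no contacts, and the last copy can be continued straight up. ◇

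The next reduction uses subdivided graphs, as Francis, Gonçalves and Ochem [7] do for cliques in multiple interval graphs.

**Theorem 4** *Given two lattice proteins and a rational point $(x,y)\ge0$, it is NP-hard to decide whether $y$ violates a clique inequality of $G_y$. This holds even when the point satisfies all activation, $x$-clique and odd-hole constraints.*

**Proof** Let $K$ be a graph with vertices $1,\dots,p$ and edges $e_1,\dots,e_q$, where $q\ge1$. Let $K'$ be obtained by subdividing every edge four times. Its independence number satisfies $\alpha(K')=\alpha(K)+2q$ [12].

Place the vertices of $K'$ at integer points $(X,Y)$. An original vertex $v$ goes to $(v,-v)$. The four new vertices on $e_j=\{v,v'\}$ go, in order, to
$$(v,2j-1),\quad(p+j,2j-1),\quad(p+j,2j),\quad(v',2j).$$
Let $\varepsilon=1/(10(p+q))$, and give each point the perturbation
$$\theta=\begin{cases}\varepsilon Y&\text{if } X>p,\\ -\varepsilon Y&\text{if } X\le p \text{ and } Y>0,\\ -1/4&\text{if } Y<0.\end{cases}$$

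Each point defines one contact in each of two maps, and hence a *designated* sharing. In both maps all tails precede all heads. In the first map, order the tails by $X+\theta$ and the heads by $-X+\theta$. In the second, order the tails by $Y+\varepsilon X$ and the heads by $Y-\varepsilon X$. There are no ties, and the perturbations never reverse a nonzero integer difference. Realize both maps by Lemma 6.

Two designated sharings are compatible exactly when the maps agree on the order of their tails and on the order of their heads. Let $\Delta X,\Delta Y,\Delta\theta$ be the differences between the corresponding points.

- If $\Delta X$ and $\Delta Y$ are both nonzero, the tails require $\Delta X\Delta Y>0$ and the heads require $\Delta X\Delta Y<0$. The sharings are incompatible.
- If $\Delta Y=0$, both orders agree, and the sharings are compatible.
- If $\Delta X=0$, both conditions say $\Delta\theta\,\Delta Y>0$. This holds for the two points of a column $X>p$. In a column $X\le p$, it holds exactly when one of the points is the original vertex.

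The compatible pairs are therefore precisely the edges of $K'$.

Given an integer $k_0\ge1$, put $k=k_0+2q\ge3$. Assign the value $1/k$ to the designated sharings and their lines, and zero to all other variables. This point violates a clique inequality of $G_y$ exactly when $\alpha(K')>k$, that is, when $\alpha(K)>k_0$.

The point satisfies (1). It satisfies the odd-hole inequalities because its entries are at most $1/3$. Finally, test the $x$-clique inequalities with the polynomial algorithm of [5]. A violation gives more than $k$ pairwise crossing lines. They belong to distinct, pairwise incompatible designated sharings, so in that case we already know that $\alpha(K)>k_0$. Otherwise the point satisfies all the constraints in the statement, and one separation call decides whether $\alpha(K)>k_0$. ◇

## 5 On the Size of the Search Tree

Suppose now that all the inequalities of $R$, and the optimal value $\mathrm{OPT}$, are available for free. A *search tree* is a binary tree in which each internal node fixes one $x$ or $y$ variable to 0 in one child and to 1 in the other. It *proves optimality* if, at every leaf, no point of $R$ obeying the fixings has $\sum_s y_s\ge\mathrm{OPT}+1$.

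We repeat a small instance with a gap. This device is familiar for independent sets; see Basu et al. [1].

**Theorem 5** *For every sufficiently large $n$, there are two lattice proteins of length $n$ for which every search tree proving optimality has $2^{\Omega(n)}$ leaves. For any two contact maps on $n$ residues, a tree with $2^{O(n)}$ nodes suffices.*

**Proof** Let $\pi=213$ and $\rho=563412$. Write $(i,u)$ for the sharing formed by the $i$-th contact of $M(\pi)$ and the $u$-th contact of $M(\rho)$. Distinct sharings $(i,u)$ and $(j,v)$ are compatible exactly when
$$(i-j)(u-v)>0\quad\text{and}\quad(\pi(i)-\pi(j))(\rho(u)-\rho(v))>0 .$$
Hence consecutive members of the cyclic sequence
$$(1,3),\ (2,5),\ (1,1),\ (2,6),\ (1,2),\ (2,3),\ (3,4) \tag{3}$$
are compatible. No three sharings are pairwise compatible, since $\rho$ has no subsequence ordered like $213$.

By Lemma 6, take lattice proteins of length $n$ that contain $t=\Omega(n)$ copies of $M(\pi)$ and of $M(\rho)$, respectively. Two contacts overlap as intervals exactly when they lie in the same copy, and alignments preserve this relation. So the shared contacts of one copy of $M(\pi)$ all go to one copy of $M(\rho)$. It follows that $\mathrm{OPT}=2t$.

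For $j=1,\dots,t$, let *group* $j$ consist of the seven sharings (3) between the two $j$-th copies, together with their fourteen lines. Lines from different groups are compatible. Choosing two consecutive sharings of (3) in each group, with their four lines, gives $7^t$ optimal solutions. Each of them reaches exactly one leaf.

Consider a leaf reached by such a solution. Call a group *free* if none of its 21 variables is fixed at this leaf. We claim that at most two groups are free. Otherwise, change the solution by setting all variables of three free groups to $1/3$. The new point obeys the fixings and has value $2t+1$. We check that it lies in $R$.

Constraints (1) clearly hold. The members of a clique that have positive value lie in one group. In an unchanged group, at most one member is positive. In a changed group, they come from distinct sharings of (3), no two of them consecutive, so there are at most three. This applies to cliques of lines as well as cliques of sharings.

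If an odd hole $C$ contains a vertex of value zero, its other vertices can be matched along edges. The edge inequalities then give $y(C)\le(|C|-1)/2$. If it contains no such vertex, it lies in one changed group, and $y(C)=|C|/3\le(|C|-1)/2$. The point is therefore in $R$, which is impossible at a leaf. This proves the claim.

Every variable of a group takes both values among the seven choices for that group. In a group that is not free, at most six choices remain. Each leaf is thus reached by at most $7^2\,6^{t-2}$ of our solutions, and there are at least $(7/6)^{t-2}$ leaves.

For the upper bound, branch on the $x$ variables in a fixed order, and stop whenever two crossing lines have been set to 1. There are at most $4^n$ alignments, so each of the $n^2$ levels has at most $4^n$ internal nodes. Once $x$ is fixed to an alignment, (1) bounds the objective by $\mathrm{OPT}$. ◇

## 6 Concluding Remarks

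Theorem 3 concerns formulations that are exact for every linear objective in $(x,y)$, including weighted residue and contact scores. It does not give a constant-factor integrality gap, nor a bound for the unweighted objective alone. Theorem 5 does concern the unweighted objective, but only for the stated cuts and for branching on single variables.

The lower bound of Theorem 3 persists if further pairs of residues are counted as contacts, for example under a larger distance threshold. Setting the new $y$ variables to zero recovers our polytope as a face.

The proof uses the third dimension to let sliding stretches of the protein pass over one another. We do not know whether the corresponding logarithmic factor in the exponent is necessary on the square lattice.

## References

[1] A. Basu, M. Conforti, M. Di Summa and H. Jiang, Complexity of branch-and-bound and cutting planes in mixed-integer optimization, *Mathematical Programming*, 198, 2023.

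[2] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[3] A. Caprara, R. Carr, S. Istrail, G. Lancia and B. Walenz, 1001 optimal PDB structure alignments: integer programming methods for finding the maximum contact map overlap, *J. Comput. Biol.*, 11(1):27–52, 2004.

[4] R. D. Carr and G. Lancia, Compact optimization can outperform separation: a case study in structural proteomics, *4OR*, 2, 2004.

[5] R. D. Carr, G. Lancia and S. Istrail, *Branch-and-Cut Algorithms for Independent Set Problems: Integrality Gap and an Application to Protein Structure Alignment*, Sandia Report SAND2000-2171, 2000.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM*, 62(2), 2015.

[7] M. C. Francis, D. Gonçalves and P. Ochem, The maximum clique problem in multiple interval graphs, *Algorithmica*, 71, 2015.

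[8] D. Goldman, S. Istrail and C. Papadimitriou, Algorithmic aspects of protein structure similarity, *Proc. 40th IEEE FOCS*, 1999.

[9] M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.*, 47(1):241–269, 2018.

[10] P. Kolman and M. Koutecký, Extended formulation for CSP that is compact for instances of bounded treewidth, *Electron. J. Combin.*, 22(4), 2015.

[11] A. N. Kolmogorov and Ya. M. Barzdin, On the realization of networks in three-dimensional space, *Problemy Kibernetiki*, 19, 1967.

[12] S. Poljak, A note on stable sets and colorings of graphs, *Comment. Math. Univ. Carolinae*, 15:307–309, 1974.

[13] J. Xu, F. Jiao and B. Berger, A parameterized algorithm for protein structure alignment, *J. Comput. Biol.*, 14(5):564–577, 2007.

[14] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.*, 43(3):441–466, 1991.
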